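# Buffer Requirements of Priority-Aware Ring NoCs with Deflection Routing: Logarithmic for Independent Geometric Sinks, Linear for Deterministic Sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

Priority-aware networks-on-chip (NoCs) deflect a packet when the ingress queue at its destination is full. The latency model of Mandal et al. takes the deflection probability as an input and leaves its derivation from the architecture open. This paper proves limits on such a derivation.

We study a unidirectional ring of $n$ nodes with greedy injection, no ingress reservations, i.i.d. batch arrivals, and a fixed mean sink service time $T\ge2$. We ask how large the ingress queues must be to keep the average latency finite for *every* traffic pattern up to a small link load that is independent of $n$. The answer is $\Theta(n)$ for deterministic service, but only $\Theta(\log n)$ for independent geometric service. With queues of size $\lceil16T\ln n\rceil$, making the sinks more variable therefore *raises* the saturation rate of nearest-neighbor traffic by a factor $\Omega(n/\log n)$. Any model in which variability cannot help misjudges this rate by a factor $\Omega(\sqrt{n/\log n})$ on one of the two rings. The separation is asymptotic, and the constant we obtain is very small.

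## 1 Introduction

Designers use analytical NoC models to choose parameters, such as buffer sizes, without simulating every candidate. Such a model must at least locate the load at which latency becomes unbounded. In priority-aware NoCs, this load depends strongly on deflection. A refused packet makes another lap of its ring, and its slot is unavailable to every source on the way.

Mandal et al. [1] model this effect through a deflection probability $p_d$ and two moments of each traffic stream. Given $p_d$, they report errors below 8% on real applications. However, $p_d$ results from the buffer sizes, the sinks and the traffic. They obtain its range from simulation and leave its analytical modeling for future work.

This step involves a feedback loop. Deflections block the sources, blocked sources release bursts, and bursts cause more deflections. We show that the loop can sustain itself when the sinks are perfectly regular, and that independent geometric service breaks it. For the ring of Section 3, *the contributions are:*

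- Matching bounds $\Theta(\min\{1,B/n\})$, for fixed $T$, on the load guaranteed by deterministic sinks with ingress queues of size $B$.
- A proof that $B=\Theta(\log n)$ is necessary and sufficient for a small constant guaranteed load with independent geometric sinks.
- Lower bounds on the error of models that derive $p_d$ from the sink service law, or measure it by simulating from an empty ring.
- A modified admission rule that matches the geometric impossibility bound within a constant factor for every $B\ge2$.

Section 2 reviews earlier work, and Section 3 states the model and the theorems. Section 4 contains the main proofs. Section 5 evaluates the consequences, and Section 6 lists what remains open.

## 2 Related Work

Rings whose destinations always accept are well understood. Tassiulas and Georgiadis [2] and Dai and Weiss [3] prove stability under work-conserving policies when every link load is below one. Storm et al. [4] give an exact stability condition for a slotted ring with priority to packets in transit. Their packets may make several laps, but the exit probabilities are fixed parameters, like $p_d$ in [1]. Lemma 3 below adapts the maximum-workload argument of this literature.

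Indrusiak and Burns [5] bound worst-case latency in deflection rings in terms of a maximum number of deflections per packet. Narayana et al. [6] reduce deflections by throttling sources according to the state of the ingress queues. Neither work derives the stable load from the ingress queue size.

The harm done by synchronization is familiar from Internet routers. Floyd and Jacobson [7] describe phase effects that randomization removes. Desynchronized flows need smaller buffers [8], and paced flows can work with logarithmic buffers [9]. These results concern packet loss and window control.

Unlike these works, ours lets **finite ingress queues generate the deflections, and makes no smoothness or independence assumption about the traffic that reaches a sink**. We know of no earlier load guarantee independent of $n$ in this setting. The proof uses local modification of coin sequences, a standard device in percolation theory.

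## 3 Background and Overview

### 3.1 Assumptions and Notations

**Architecture:** We consider one direction of a ring of the kind used in [1]. The nodes are $0,\dots,n-1$, with $n\ge2$, and link $e$ leads from node $e$ to node $e+1$ modulo $n$. The ring has $n$ slots, each holding at most one packet. Each node has an unbounded egress queue and an ingress queue with $B\ge1$ places, including the packet in service. In every cycle, each node takes four steps in order:

1. Its sink may finish a packet and remove it.
2. If the passing slot holds a packet for this node, the packet is *offered* to the sink. It is accepted if there is room. Otherwise it is *deflected* and stays in the slot.
3. New packets join the egress queue.
4. If the slot is empty, the first waiting packet is injected.

All slots then advance one hop. The ring is empty before cycle 0. Like the equations of [1], this model omits reservations for repeatedly deflected packets.

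**Sinks:** The mean service time is an integer $T\ge2$.

- A *deterministic* sink removes a packet $T$ cycles after the packet reaches the head of its queue.
- A *geometric* sink tosses a coin in each cycle, with heads probability $1/T$. On heads it removes a packet if it has one. All coins are independent.
- *Shared-coin* sinks act like geometric sinks, but all use the same toss in each cycle.

**Traffic:** Each node receives one batch of packets per cycle, possibly empty, with destinations among the other nodes. Batches are i.i.d. over cycles and independent across nodes and of the coins. Their sizes have finite variance. This includes the generalized geometric traffic of [1].

The *load* $\rho_e$ is the arrival rate of packets whose direct route uses link $e$, and $\rho=\max_e\rho_e$. In *neighbor traffic*, each node sends a Bernoulli stream of rate $\lambda$ to the next node, so $\rho=\lambda$.

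The ring is *stable* if the time average of its expected backlog stays bounded. By Little's law, this means finite average latency. Table 1 defines the two thresholds we study. Clearly $\rho^*\le\lambda^*\le1/T$.

**Passes:** *Pass* $t$ consists of the steps of node $i$ in cycle $t+i$, for $i=0,\dots,n-1$. It is one lap of one slot, whose next lap is pass $t+n$. A node depends only on itself and its predecessor in the previous cycle, so the passes can be executed one after another. A deflected packet stays in its slot for a full lap. Hence, **each pass contains at most one deflection**.

A link crossing is *wasted* if the slot carries a packet that has been deflected. A deflection at node $i$ in pass $t$ wastes one crossing of every link: the links $e\ge i$ in pass $t$, and the links $e<i$ in pass $t+n$. Every wasted crossing arises in this way from exactly one deflection.

**Table 1: Notation.**

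| Symbol | Meaning |
|---|---|
| $\rho^*$ | Largest $r$ such that all traffic with $\rho<r$ is stable |
| $\lambda^*$ | Largest $r$ such that neighbor traffic is stable for all $\lambda<r$ |
| $D(r,t]$ | Number of deflections in passes $r+1,\dots,t$ |
| $\mathcal F_t$ | Arrivals and coins of the passes up to $t$ |

### 3.2 Overview of the Proposed Approach

**Theorem 1.** *With deterministic sinks,*
$$\frac{\min\{B,n\}}{5nT}\le\rho^*\le\lambda^*\le\frac{2B}{n+2B}.$$
*The upper bound also holds for shared-coin sinks. For both types, neighbor traffic with $2B/(n+2B)<\lambda<1$ drives the backlog to infinity almost surely.*

**Theorem 2.** *Fix $T$ and let the sinks be geometric.*

*(a) If $n\ge64T^2$ and $B\ge16T\ln n$, then $\rho^*\ge c_T$, where $c_T=T^{-O(T^2)}>0$ depends only on $T$.*

*(b) For all sufficiently large $n$ and all $B$, we have $\lambda^*\le3B/(T\ln n)$. This remains true under any local admission rule and any source throttling, provided that the rest of the ring learns about a sink only from which offers it accepts.*

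Thus, the smallest $B$ that guarantees a fixed load in $(0,c_T]$ is $\Theta(n)$ for deterministic sinks and $\Theta(\log n)$ for geometric sinks.

The main difficulty is Theorem 2(a), since the offers to a sink depend on the whole history of the ring. We use only one property of these offers: the ring cannot see how full an ingress queue is. We show that such a sender cannot keep a geometric queue full without causing deflections at a proportional rate. There is at most one deflection per pass, so only $O(1)$ of the $n$ queues are full on average. A constant fraction of the passes then meets no full queue.

## 4 Methodology

We first prove the upper bounds using neighbor traffic (Section 4.1). For the guarantees, we analyze one ingress queue (Section 4.2) and then bound the deflections of the whole ring (Section 4.3). Section 4.4 converts these bounds into finite latency.

### 4.1 An Illustration with Neighbor Traffic

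**Upper bound of Theorem 1:** First give every source an unlimited supply of packets. With deterministic or shared-coin sinks, the dynamics are invariant under rotation, so all nodes act identically. When one packet is deflected, all $n$ are, and nothing is accepted for $n$ cycles. Acceptances therefore come in runs of consecutive cycles, separated by at least $n$ cycles without any.

After the first cycle of a run, each ingress queue is nonempty. Every later cycle of the run raises the occupancy by one, unless a departure keeps it unchanged. So at most $B-1$ of these cycles lack a departure.

Deterministic departures are at least two cycles apart, so a run lasts at most $2B$ cycles. With a shared coin, its length is at most the number of tosses, after its first cycle, needed to obtain $B$ tails. Given the past, this number has mean $B/(1-1/T)\le2B$ and bounded variance. Let $I(s)$ count the injections of a node in cycles $0,\dots,s$. By the martingale strong law, in both cases,
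$$\limsup_{s\to\infty}\frac{I(s)}s\le\frac{2B}{n+2B}\quad\text{almost surely.}$$

Now use Bernoulli sources of a larger rate $\lambda<1$, and let $A_i(s)$ count the arrivals at node $i$ in cycles $0,\dots,s$. For some $M$, with probability at least $1/2$, we have $A_i(s)\ge I(s)$ for all $i$ and all $s\ge M$. Forcing an arrival at every node in every cycle before $M$ preserves these inequalities. It also extends them to all $s$, since $I(s)\le s+1$.

Hence, with probability at least $\lambda^{nM}/2$, the ring follows the trajectory above forever. On this event it never empties and its backlog grows linearly, so the ring is unstable.

The empty state of this Markov chain is therefore transient. It can be reached from every state through a long period without arrivals, so every state is visited finitely often. Only finitely many states have backlog below a given bound. Thus the backlog tends to infinity almost surely. ∎

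For deterministic sinks and $n\ge T$, no packet on this trajectory is deflected twice. A reservation triggered by repeated deflection would never be used.

**Proof of Theorem 2(b):** Let $q=1-1/T$. Fix a sink and $m$ consecutive passes, and condition on all randomness except that sink's $m$ coins. Let $\mathcal D$ be the event that the sink deflects in these passes. As long as it accepts everything, its offers do not depend on these coins. Let $a$ be the number of offers it would receive if it accepted them all.

If $a\le B$, the sink accepts at most $B+m\mathbf 1_{\mathcal D}$ packets. If $a>B$, then $m$ tails force a deflection, so $P(\mathcal D)\ge q^m$. In both cases, the expected number of acceptances is at most $B+mq^{-m}P(\mathcal D)$.

Remove the conditioning and sum over the sinks. The probabilities $P(\mathcal D)$ sum to at most $m$, because each pass has at most one deflection. The ring thus accepts at most $nB+m^2q^{-m}$ packets in expectation per $m$ passes. Stability requires
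$$\lambda\le\frac Bm+\frac{mq^{-m}}n.$$
Take $m=\lfloor(T/2)\ln n\rfloor$. Since $q^{-T}\le4$, we have $q^{-m}\le n^{\ln2}<n^{0.7}$, and the claim follows. The argument uses only the capacity $B$ and the stated restriction on information. ∎

### 4.2 A Single Ingress Queue

**Lemma 1.** *If a deterministic sink deflects in cycle $s$, then for every integer $0\le y\le BT$ it accepted at least $\lfloor y/T\rfloor\ge(y+1)/T-1$ packets in the $y$ cycles before $s$.*

*Proof.* Let $j=\lfloor y/T\rfloor\le B$. Suppose the queue holds $x$ packets just before these cycles and accepts $a$ during them. At least $\min\{x,j\}$ packets leave, so $B\le x+a-\min\{x,j\}$. If $x\le j$, then $a\ge B\ge j$. Otherwise $a\ge j+B-x\ge j$. ∎

Now consider a geometric sink over steps $1,\dots,H$, with any initial occupancy $X_0$. Each step consists of a coin toss followed by at most one offer. Let $X_t$ be the occupancy after step $t$.

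The offers are *blind* if the decision to offer at step $t$ is a fixed function of $t$ and the outcomes of earlier offers. This restriction matters: a sender that sees the occupancy can keep the queue full without any deflection. Define
$$j_0=\lceil16T\ln(32T^2)\rceil,\qquad \kappa=\frac{j_0+34T^2}{T-1}=O(T).$$

**Lemma 2.** *Suppose that $B>j_0$ and the offers are blind. Let $R$ be the expected number of deflections. Then*
$$\Phi:=\sum_{t=0}^HP(X_t=B)\le2T\left(2+\kappa R+He^{-B/(16T)}\right).$$

*Proof.* A *fill* is an acceptance that brings the occupancy to $B$. Let $F$ be the expected number of fills. The queue is full after a step only if the step is a fill, or if the queue was already full and the coin shows tails. Thus $\Phi\le1+F+(1-1/T)\Phi$, that is,
$$\Phi/T\le1+F.\tag{1}$$

At most one fill has no earlier full time. For any other fill, at step $t$, let $\sigma<t$ be the last time with $X_\sigma=B$, and put $\ell=t-\sigma$. The coin at step $\sigma+1$ shows heads. Let $k_j$ count the heads in the last $j$ steps, namely $t-j+1,\dots,t$.

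**Flipping a coin:** We claim that changing any one head among the last $\min\{\ell,B-1\}$ steps to a tail produces a deflection at step $t$.

Let $u$ be the changed step. The original occupancy rises by at most one per step, so $X_v\ge1$ for $u-1\le v\le t$. Also, $X_v\le B-1$ for $u\le v<t$. By induction, the modified queue holds exactly one more packet from step $u$ onward, and it accepts every offer in steps $u,\dots,t-1$. By blindness, it receives the same offers through step $t$. The offer at step $t$ finds it full, which proves the claim.

If a flip turns the sequence $\omega$ of the first $t$ coins into $\omega'$, then
$$P(\omega)=P(\omega')/(T-1).\tag{2}$$
We must control how many sequences are charged to one $\omega'$. Call the fill *short* if $\ell\le j_0$. Otherwise, let $m$ be the largest power of two not exceeding $\min\{\ell,B-1\}$. Call the fill *sparse* if $k_m<m/(2T)$, and *dense* if not.

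**Short fills:** Flip the coin at step $\sigma+1$. For fixed $t$, each $\omega'$ arises from at most $j_0$ sequences. By (2), the expected number of short fills is at most $j_0R/(T-1)$.

**Sparse fills:** The Chernoff bound gives $P(k_m<m/(2T))\le e^{-m/(8T)}$.

For a fixed $\ell<B$, we have $m\ge\ell/2$, and the last $m$ coins are independent of $X_{t-\ell}$. So a sparse fill at $t$ with this $\ell$ has probability at most $P(X_{t-\ell}=B)e^{-\ell/(16T)}$. All values $\ell\ge B$ give the same $m\ge B/2$, and together contribute at most $e^{-B/(16T)}$. Summing over $t$, the expected number of sparse fills is at most
$$\Phi\sum_{\ell>j_0}e^{-\ell/(16T)}+He^{-B/(16T)}\le\frac{\Phi}{2T}+He^{-B/(16T)}.$$

**Dense fills:** Draw $\zeta$ uniformly from $[1/(4T),1/(2T)]$. Let $J$ be the smallest power of two with $k_J\ge\zeta J$. Density ensures $J\le m$. Flip a uniformly chosen head among the last $J$ steps. Each such head is chosen with probability $1/k_J\le4T/J$.

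Fix $t$ and a resulting sequence $\omega'$, with head counts $k'_j$. Given $\zeta$, this sequence can arise with $J=j$ only if
$$k'_j\ge\zeta j-1\quad\text{and}\quad k'_i<\zeta i\ \text{ for every power of two } i<j.\tag{3}$$
At most one power of two satisfying (3) has $k'_j\ge\zeta j$. Any other must have $k'_j/j<\zeta\le(k'_j+1)/j$, an event of probability at most $4T/j$. Summing over powers of two, the expected number of scales satisfying (3) is at most $1+8T$.

At scale $j$, at most $j$ sequences can lead to $\omega'$, each with probability at most $4T/j$. Hence the probabilities of producing $\omega'$, summed over all original sequences, total at most $4T(1+8T)\le34T^2$. By (2), the expected number of dense fills is at most $34T^2R/(T-1)$.

Combining the cases gives
$$F\le1+\kappa R+\frac{\Phi}{2T}+He^{-B/(16T)}.$$
Substituting into (1) proves the lemma. ∎

### 4.3 Ring with Multiple Traffic Classes

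We now allow arbitrary traffic. Our aim is to find $\theta>0$ and $K<\infty$ such that, for all $t_0\ge0$ and $H\ge1$,
$$E\big[D(t_0,t_0+H]\mid\mathcal F_{t_0}\big]\le(1-\theta)H+K.\tag{4}$$

**Geometric sinks:** Assume the hypotheses of Theorem 2(a). They imply $B>j_0$ and $ne^{-B/(16T)}\le1$.

Fix a sink, and condition on $\mathcal F_{t_0}$, all arrivals, and the coins of the other sinks. The remaining coins affect the rest of the ring only through the outcomes of offers to this sink. Its offers are therefore blind, and Lemma 2 applies with one step per pass.

Let $N_t$ be the number of full ingress queues after pass $t$. Average the bound of Lemma 2 and sum it over the sinks. There are at most $H$ deflections in total, so for $H\ge2n$,
$$\frac1H\sum_{t=t_0}^{t_0+H-1}E[N_t\mid\mathcal F_{t_0}]\le\frac{2T(2n+\kappa H+H)}H\le2T(\kappa+2).$$

Pass $t+1$ has no deflection if all $N_t$ full sinks toss heads. Given $\mathcal F_t$, this has probability $T^{-N_t}$. By Jensen's inequality, the expected fraction of passes without a deflection is at least
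$$c_T:=T^{-2T(\kappa+2)}.$$
Thus (4) holds with $\theta=c_T$ and $K=2n$. This choice of $K$ also covers $H<2n$.

**Deterministic sinks:** Let $b=\min\{B,n\}$. We show that every deflection is accompanied by at least $b^2/2$ unwasted crossings.

Suppose that node $i$ deflects in cycle $s$. For $0\le h<b$ and $1\le x\le bT$, let $(x,h)$ denote the crossing out of node $i+h$ in cycle $s-x+h$. For fixed $x$, these are successive hops of one slot. Let $u_h(y)$ count the indices $x\le y$ for which $(x,h)$ is unwasted. We claim that
$$u_h(y)\ge\frac{y+1}T-1-h\qquad(0\le y\le bT).\tag{5}$$

The crossing that follows an acceptance is unwasted, so Lemma 1 gives (5) for $h=0$. For the induction step, consider the crossings with $x\le y$ as they reach node $i+h+1$.

If none of them ends in a deflection, then $u_{h+1}(y)\ge u_h(y)$. Otherwise, let $x$ be the smallest index that does. Unwasted slots with smaller indices remain unwasted. The larger indices correspond to the $y-x$ cycles just before this deflection, to which Lemma 1 applies. Therefore,
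$$u_{h+1}(y)\ge u_h(x-1)+\frac{y-x+1}T-1\ge\frac{y+1}T-2-h.$$
This proves (5). Since the counts are integers, $u_h(bT)\ge b-h$. Summing over $h$ gives at least $b^2/2$ unwasted crossings. For a deflection in pass $t$, they lie in the passes $[t-bT,t-1]$ and in the same interval shifted by $n$.

Write $D=D(t_0,t_0+H]$. Choose at least $D/(bT)$ of these deflections whose passes are at least $bT$ apart. Each crossing is counted by at most two of them. So the passes in $(t_0-bT,t_0+H+n]$ contain at least $Db/(4T)$ unwasted crossings. They also contain at least $nD$ wasted crossings. Hence,
$$D\left(n+\frac b{4T}\right)\le n(H+n+bT).$$
This gives (4) with $\theta=b/(4nT+b)\ge b/(5nT)$ and $K=n+bT$.

### 4.4 Summary & End-to-End Latency

Section 4.3 shows that a fraction $\theta$ of the passes is free of deflections. It remains to show that priority arbitration cannot withhold this capacity from a source.

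**Lemma 3.** *If (4) holds and injection is greedy as in step 4, then traffic with $\rho<\theta$ is stable.*

*Proof.* Let $W_e(t)$ count the packets in egress queues after pass $t$ whose routes use link $e$. Let $A_e(r,t]$ count the arrivals of such packets in passes $r+1,\dots,t$, and put $V=\max_eW_e$.

If link $e$ is crossed by an empty slot in pass $t$, then the egress queue of node $e$ is empty. Every waiting packet that needs link $e$ then also needs link $e-1$, so
$$W_e(t)\le W_{e-1}(t).\tag{6}$$
Suppose instead that link $e$ is never empty in the passes $(r,t]$. At most $D(r,t]+n$ of these crossings are wasted. At most $n$ of the others carry packets injected by pass $r$. Hence,
$$W_e(t)\le W_e(r)+A_e(r,t]-(t-r)+D(r,t]+2n.\tag{7}$$

Assume $V(t_0)>nH$. Then some egress queue holds more than $H$ packets, and its outgoing link is never empty in the next $H$ passes.

Start from any link at pass $t_0+H$. Use (7) to move back to the latest pass in which that link is empty, or to $t_0$ if there is none in the window. In the first case, use (6) to switch to the preceding link and repeat. This procedure reaches $t_0$ after using at most $n$ distinct links.

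Let $v^2$ bound the variance of the arrivals for any link in one pass. By Doob's inequality,
$$E\max_{h\le H}\big|A_e(t_0,t_0+h]-\rho_eh\big|\le2v\sqrt H.$$
Adding the inequalities along the path and applying (4) gives
$$E[V(t_0+H)-V(t_0)\mid\mathcal F_{t_0}]\le-(\theta-\rho)H+K+2n^2+4nv\sqrt H.$$

Fix $H$ so that the right side is at most $-1$. The change of $V$ over $H$ passes has a uniformly bounded conditional second moment. Therefore, for some constant $C$ and in every state,
$$E[V(t_0+H)^2-V(t_0)^2\mid\mathcal F_{t_0}]\le C-2V(t_0).$$
Summing over $t_0=0,H,2H,\dots$ shows that the time average of $EV$ is bounded. The egress queues hold at most $nV$ packets, and the rest of the ring holds at most $n(B+1)$. Returning from passes to cycles shifts each node's clock by less than $n$, which preserves boundedness. ∎

Lemma 3 and Section 4.3 complete the proofs of Theorems 1 and 2.

## 5 Analytical Evaluations

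The experiments in [1] prescribe $p_d$, and our results do not contradict them. This section evaluates two ways of obtaining $p_d$, followed by a change to the architecture.

### 5.1 Estimation of Deflected Traffic from the Architecture

A model that derives $p_d$ and then computes latency also predicts $\lambda^*$. We measure its error by the larger of the two ratios between the predicted and true values.

**Corollary 1.** *Fix $T$ and let $B=\lceil16T\ln n\rceil$. A model has error $\Omega(\sqrt{n/\log n})$ on some $n$-node ring in each of the following cases:*

*(a) At a fixed mean service time, its predicted saturation rate never increases with the service-time variance. Independent sinks suffice for this conclusion.*

*(b) It sees only the service law of each individual sink, and the rings considered may have correlated sinks.*

*Proof.* Compare geometric sinks with deterministic sinks in (a), and with shared-coin sinks in (b). In each case, the prediction for geometric sinks is at most the other prediction. If both errors are at most $\alpha$, Theorems 1 and 2 give $c_T/\alpha\le2B\alpha/n$. ∎

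Case (a) is the monotonicity familiar from two-moment queuing formulas. In case (b), adding higher moments cannot help.

### 5.2 Estimation of Deflected Traffic by Simulation

**Corollary 2.** *Consider deterministic sinks and neighbor traffic with $2B/(n+2B)<\lambda\le1/(2T)$. The ring is unstable. Nevertheless, a run of $H$ cycles from the empty state has no deflection and no egress waiting with probability at least $1-nHe^{-B/6}$.*

*Proof.* Instability follows from Theorem 1. Before the first deflection, every packet is injected on arrival. By Lemma 1, a first deflection at a given node and cycle requires at least $B$ arrivals at the preceding node in a given window of $BT$ cycles. Their number $Y$ is binomial with mean at most $B/2$, so
$$P(Y\ge B)\le2^{-B}E\,2^Y\le2^{-B}e^{B/2}\le e^{-B/6}.$$
A union bound over nodes and cycles completes the proof. ∎

For fixed $\lambda\le1/(2T)$ and $B=\lfloor\lambda n/2\rfloor$, simulation thus reports $p_d=0$ for $e^{\Omega(n)}$ cycles with high probability, although the long-run latency is infinite. The same bound shows that independent Bernoulli sources rarely trigger this collapse. Long bursts that start at all nodes in the same cycle trigger it immediately in an idle ring.

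### 5.3 Scalability with a Modified Admission Rule

Call a pass *preferred* if its index is a multiple of $k$. Each node can recognize these passes with a counter. In a preferred pass, a sink accepts whenever it has room. In any other pass, it accepts only if its queue is empty.

**Theorem 3.** *Use this rule with $B\ge2$. For deterministic sinks, $k=T$ gives $\rho^*=1/T$. For geometric sinks,*
$$k=\left\lceil T\max\left\{2,\frac{8\ln(10n)}{B-1}\right\}\right\rceil\quad\text{gives}\quad\rho^*\ge\frac1{2k}.$$

*Proof.* Only preferred passes can raise an occupancy above one. A deterministic sink that holds two packets finishes one by the next preferred pass. By induction, it holds at most one packet after the service step of every preferred pass, so these passes have no deflection. Thus (4) holds with $\theta=1/T$ and $K=1$, and Lemma 3 applies.

For geometric sinks, condition on $\mathcal F_{t_0}$ and skip the first $B-1$ preferred passes after $t_0$. Suppose that a sink is full after service in a later preferred pass $t$. Let $r$ be the last pass in $(t_0,t)$ in which it was empty after service, or $r=t_0$ if there is none. Let $j$ count the preferred passes in $(r,t)$, and let $z$ count the sink's heads in $(r,t]$.

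Each of these heads removes a packet. Hence $B\le1+j-z$ if $r>t_0$, and $B\le B+j-z$ if $r=t_0$. In both cases $j\ge B-1$, and the last $jk$ coins, all tossed after $t_0$, contain at most $j$ heads. Since $k\ge2T$, the Chernoff bound shows that this has probability at most
$$\sum_{j\ge B-1}e^{-jk/(8T)}\le5e^{-(B-1)k/(8T)}\le\frac1{2n}.$$
So pass $t$ has no deflection with probability at least $1/2$. This gives (4) with $\theta=1/(2k)$ and $K=B$, and Lemma 3 applies. ∎

Together with Theorem 2(b), this determines the best load guaranteed by the rules allowed there. For geometric sinks, $B\ge2$ and large $n$, it is $\Theta\big(T^{-1}\min\{1,B/\log n\}\big)$, with absolute constants.

## 6 Conclusions

On a priority-aware deflection ring without reservations, a small constant guaranteed load needs linear ingress queues for deterministic sinks. Independent geometric sinks need only logarithmic queues. Therefore, an analytical model of the deflection probability cannot predict saturation within a constant factor if it treats service variability as always harmful.

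The results have three limits. First, the constant $c_T$ is far from practical: the proof gives $2^{-1176}$ for $T=2$, so it does not establish the separation at present chip sizes. The constants in Theorems 1 and 3 are moderate. Second, we have not determined the guaranteed load of the unmodified ring with geometric sinks when $B<16T\ln n$. Third, other service laws and meshes with finite queues at turning points remain open.
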